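# The Exponential Cost of False Names in Procurement Auctions with Bandit Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that learns the value of its producers must pay to try them. A producer who registers under several names can collect these payments several times. We determine the cost of removing this incentive in the contextual procurement model of Chen, Feng, and Zhao. We assume a fixed number of contexts, stationary independent outcomes, bounded prices, and voluntary participation, and we evaluate incentives in expectation.

With known values the cost is zero. With learned values, the optimal worst-case welfare regret over $T$ rounds and markets of at most $n$ producers is $\widetilde\Theta(\min\{T,\sqrt{2^nT}\})$, compared with $\widetilde O(\sqrt{nT})$ for honest producers. Sublinear regret is therefore possible with up to about $\log_2T$ producers, and no more. If the extra names may carry different products of no greater surplus, the optimal regret is $\widetilde\Theta(\min\{T,2^n\sqrt T\})$. We also find, up to factors polynomial in $n$ and $\log T$, the optimal regret when a bounded gain from copying is tolerated. One mechanism, tuned in three ways, attains these rates. It is exactly truthful and never pays a selected producer less than its bid.

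## 1 Introduction

The Timber and Stone Act of 1878 sold federal forest land at a low fixed price, with a limit of 160 acres per claimant. Timber companies recruited dummy entrymen, who filed claims in their own names and then signed them over (Libecap and Johnson 1979). A rule that grants a rent to every name invites more names.

Learning creates rents of this kind. Chen, Feng, and Zhao (2026) study a platform that repeatedly buys a service from producers with private costs and learns their context-dependent values from bandit feedback. Their explore-then-commit mechanism is truthful with regret $\widetilde O((ng)^{1/3}T^{2/3})$ for $n$ producers and $g$ contexts. Their frozen-payment UCB has regret $\widetilde O(\sqrt{ngT})$ under truthful bids and is approximately truthful under a margin condition.

Both mechanisms begin by trying every bidder at the maximum price. Under uniform exploration, a producer enlarges its share of these rounds by registering twice. In a market for model inference, one of their applications, a second name may amount to a second endpoint for the same model. Their full-information benchmark has no such weakness, because a producer's extra names only compete with one another. We ask whether a learning mechanism can keep this property, and at what loss of welfare.

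**Our contributions.** We give matching bounds for fixed $g$ and bounded prices.

- If no producer may gain by entering copies of its product, the optimal regret over markets of at most $n$ producers is $\widetilde\Theta(\min\{T,\sqrt{2^nT}\})$. Regret is linear once $n\ge\log_2T$, even if it is measured only in markets of exactly $n$ producers.
- If no producer may gain by entering several products of equal or lower surplus, the optimal regret is $\widetilde\Theta(\min\{T,2^n\sqrt T\})$.
- If a gain of $\varepsilon$ from copying is tolerated, the optimal regret is $\sqrt T+\min\{T,\,T/\varepsilon,\,\sqrt{2^nT}\}$, up to factors polynomial in $n$ and $\log T$.

The lower bounds allow adaptive, randomized allocations and payments. The main difficulty in the upper bound is that a copy gives its owner a second draw of the estimation noise. Paying producers enough to forgo that draw leads to regret of order $2^n\sqrt T$. To reach $\sqrt{2^nT}$, we construct a monotone auction in which the second draw is worthless.

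## 2 Related Work

**Truthful bandit mechanisms.** Babaioff, Sharma, and Slivkins (2014) and Devanur and Kakade (2009) prove $T^{2/3}$ lower bounds for deterministic truthful pay-per-click mechanisms. Babaioff, Kleinberg, and Slivkins (2015) recover $\widetilde O(\sqrt T)$ regret through random payments, and Hu and Simchi-Levi (2026) extend this rate to adversarial rewards. These papers and Chen, Feng, and Zhao (2026) take the set of bidders as given.

**False names.** Yokoo, Sakurai, and Matsubara (2004) develop false-name-proof auction design. Friedman and Resnick (2001) show that cheap pseudonyms force reputation systems to treat newcomers badly. The closest work on incentives is Mazorra and Della Penna (2023), who show that Sybil-proof sharing of a fixed prize forces each share to halve with every added participant. We use their halving step. What we add is a lower bound on the rent that learning must leave, an upper bound on that rent in terms of regret, and a matching mechanism. Pan et al. (2024) characterize the second-price auction as the only symmetric, non-wasteful, truthful, Sybil-proof single-item mechanism, in a model without learning.

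**Replicated arms.** The closest work on learning is Shin, Lee, and Ok (2022) and Shin, Esmaeili, and Hajiaghayi (2025). Their bandit algorithms discourage agents from replicating arms, and they know which agent owns each arm. Here ownership is hidden and costs are private.

**Techniques.** Our sampling scheme is a form of successive elimination (Even-Dar, Mannor, and Mansour 2006). Designated rounds and nested confidence intervals were used to obtain monotonicity by Babaioff, Kleinberg, and Slivkins (2015). Our prices use the randomized telescoping estimator of McLeish (2011) and Rhee and Glynn (2015).

## 3 Model and Full-Information Benchmark

There are $T\ge2$ rounds and $g$ contexts. The context sequence $c_1,\dots,c_T$ is exogenous and revealed online, and we condition on it throughout.

Each producer owns a *product*. A product has a cost $k\in[0,1]$ per selection and, for each context $c$, an outcome distribution on $[0,1]$ with unknown mean $\mu_c$. Its *surplus* in context $c$ is $\mu_c-k$. Every selection produces an independent draw. This is stronger than the conditional-mean assumption of Chen, Feng, and Zhao.

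Before the first round, producers register *identities*. Identity $j$ is backed by a product and submits a bid $b_j\in[0,1]$. The $m$ registered identities receive the labels $1,\dots,m$ in uniformly random order. The mechanism sees their bids but not their owners, and it must be defined for every $m$.

In round $t$ the mechanism sees $c_t$ and selects an action $a_t$. This is either an identity or the outside option $0$, which has zero value, cost, and bid. It observes only the selected outcome $Y_t$. A producer's utility is the expected total payment to its identities minus their expected production costs.

A market is *truthful* if every producer registers once and bids its cost. In such a market,
$$
\mathrm{Reg}(T)=\sum_{t=1}^T\Big[\max_a(\mu_{a,c_t}-k_a)-(\mu_{a_t,c_t}-k_{a_t})\Big].
$$
Let $R_m$ be the supremum of $\mathbb E[\mathrm{Reg}(T)]$ over context sequences and truthful markets with $m$ producers. Let $R_{\le n}=\max_{m\le n}R_m$.

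A mechanism has *bounded prices* if each identity's expected payment is at most $3$ times its expected number of selections. A larger constant would change only the constants in our lower bounds.

**Definition 1 (False-name-proofness).** Fix a producer and any rival identities, with arbitrary products and bids. The *gain* of a deviation is its utility minus the utility of registering once and bidding truthfully.

- A *copy deviation* registers $r\ge0$ identities with arbitrary bids, all backed by the producer's product. A mechanism is *$\varepsilon$-copy-proof* if no such deviation ever gains more than $\varepsilon$. It is *copy-proof* if this holds with $\varepsilon=0$.
- A *variant deviation* registers $r\ge2$ identities with arbitrary bids. Each is backed by a product, with its own cost, whose surplus is at most the producer's in every context. A copy-proof mechanism is *variant-proof* if no such deviation has positive gain.

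The cases $r=1$ and $r=0$ of a copy deviation give truthfulness and voluntary participation. Variant deviations include copies of lower quality.

### Full-Information Benchmark

Fix a context. An *auction* is a rule that selects an action for each vector of real bids. It is *monotone* if a winning identity still wins after lowering its bid. The *critical bid* of identity $j$ is
$$
\pi_j=\min\big\{1,\ \sup\{b\in\mathbb R: j\text{ wins with bid }b\}\big\}.
$$
If a monotone auction pays the winner its critical bid, then truthful bidding earns $(\pi_j-k_j)_+$ and no other bid earns more.

An auction is *$\eta$-accurate* if, for all bids, the selected action's value of $\mu_a-b_a$ is within $\eta$ of the maximum.

**Lemma 1 (Rents in accurate auctions).** *Fix a producer with mean $\mu$ and cost $k$. Let $H$ be the maximum of $\mu_a-b_a$ over its rivals and the outside option, and let $V=(\mu-k-H)_+$. In a monotone $\eta$-accurate auction with critical payments, a single truthful identity earns at least $V-\eta$. Any set of identities with surpluses at most $\mu-k$ earns at most $V+\eta$ in total.*

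Taking $\eta=0$ shows that the efficient auction with known values is variant-proof. Its regret is zero.

## 4 The Screening Auction

Suppose each of at most $n$ identities has a value estimate $v_j$, and set $v_0=0$. The *score* of action $a$ is $s_a=v_a-b_a$, and its *gap* is $\Delta_a=\max_{a'}s_{a'}-s_a$. Selecting the highest score would reward a producer for the luckiest of its copies. We therefore screen the identities first.

Fix a tolerance $\tau>0$ and scan the identities in increasing order of bid, breaking ties by label. Identity $j$ is *kept* if, for every earlier identity $l$,
$$
v_j>v_l+2\tau\ \text{ when } l \text{ was kept},\qquad v_j>v_l+\tau\ \text{ when } l \text{ was not kept}.
$$
The *screening auction* selects the highest score among the kept identities and the outside option, breaking ties by label.

The smaller tolerance stops a rejected product from trying again under another name. The larger one stops the copies of a kept product from excluding additional rivals.

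**Lemma 2 (Screening).**

1. *The selected action has gap at most $2n\tau$.*
2. *Deleting any identities with gaps above $4n\tau$ does not change the selected action.*
3. *The auction is monotone.*
4. *Suppose the estimates of the identities in $J$ are pairwise within $\tau$, and $i\in J$ wins. Then $i$ is the earliest member of $J$, and it still wins when the rest of $J$ is deleted.*

## 5 Screened Elimination

The mechanism has three integer parameters: a capacity $n\ge1$, a depth $L\ge1$, and an entry length $T_0\in\{0,\dots,T\}$. Put
$$
\Lambda=\lceil\ln(2ngLT)\rceil,\qquad W=40nL,\qquad \alpha_m=2^{1-m}-2^{-n}.
$$
For $m\le n$ we have $0<m\alpha_m\le1$.

**Algorithm 1: Screened elimination**

1. If $m>n$ identities register, select nobody and pay nothing in every round.
2. *Entry rounds.* In each of the first $T_0$ rounds, select each identity with probability $\alpha_m$, and otherwise the outside option. Pay a selected identity $2+Y_t$.
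3. Draw independent $G_1,G_2\in\{0,\dots,L\}$ with $\Pr(G_h\ge q)=2^{-q}$ for $0\le q\le L$. Run steps 4 and 5 separately on the remaining rounds of each context, starting from $v_j^0=0$.
4. *Phases $\ell=0,\dots,L-1$.* For each track $h\in\{1,2\}$ and each $j\in[n]$, allocate a block of $\Lambda4^{\ell+1}$ rounds.
   - Add the bonus $W2^{G_h}2^{-\ell}$ to the score $v_j^\ell-b_j$. There is no bonus if $j>m$.
   - Give the block to the action with the highest score. Ties favor $j$ and then follow labels.
   - If $j$ wins one of its own two blocks, let $v_j^{\ell+1}$ be the mean outcome of the first such block, projected onto $[v_j^\ell-2^{-\ell},v_j^\ell+2^{-\ell}]$. Otherwise eliminate $j$ from this context at the end of the phase.
5. *Phase $L$.* Allocate all remaining rounds by the screening auction with estimates $v^L$ and $\tau=2^{1-L}$. This final block belongs to track $1$.
6. In each round of a block, pay a winning identity the price (1) defined below.

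### Adaptive Evidence and Prices

For the analysis, draw in advance the batch of outcomes that would define each $v_j^{\ell+1}$. This leaves the law of the process unchanged. In each context it gives a bid-independent *table* $v$ with
$$
v_j^0=0,\qquad v_j^\ell\in[0,1],\qquad |v_j^{\ell+1}-v_j^\ell|\le2^{-\ell}.
$$
We call any array with these properties a table. Bids determine only which entries the platform sees.

Let $\Delta_a^\ell$ be the gaps computed from the complete level $v^\ell$, without bonuses. For $0\le q\le L$, define
$$
A_q^0=[m],\qquad A_q^{\ell+1}=\{j:\Delta_j^\ell\le W2^q2^{-\ell}\}.
$$
Let $D_q^\ell$ consist of the entries $v_j^{\ell'}$ with $\ell'\le\ell$ and $j\in A_q^{\ell'}$. This evidence grows with $q$. The next lemma says that it determines every gap up to a small relative error.

**Lemma 3 (Missing evidence).** *Let $z=W2^q$. The sets $A_q^\ell$ shrink as $\ell$ grows. Suppose a table $\tilde v$ agrees with $v$ on $D_q^\ell$. Then it has the same sets $A_q^0,\dots,A_q^{\ell+1}$ and the same level-$\ell$ gaps on $A_q^\ell\cup\{0\}$. For every identity $j\notin A_q^\ell$,*
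$$
\min\{\Delta_j^\ell,\tilde\Delta_j^\ell\}>\tfrac32z2^{-\ell},\qquad |\tilde\Delta_j^\ell-\Delta_j^\ell|\le\frac6z\Delta_j^\ell .
$$

Consider a block in phase $\ell$ and track $h$ that is won by identity $i$. Let $h'$ be the other track. Let $\pi$ be the critical bid of $i$ when the block's auction is run on the complete table. The platform may not know $\pi$, because it may have stopped sampling the runner-up.

Let $\bar\pi_q$ be the supremum of this critical bid over all tables that agree with $v$ on $D^\ell_{\max\{G_h,q\}}$. The price is
$$
p=\bar\pi_0-\sum_{q=1}^{G_{h'}}2^q(\bar\pi_{q-1}-\bar\pi_q).\tag{1}
$$
Each track thus supplies the extra evidence that corrects the other track's prices.

**Lemma 4 (Prices).** *Every block has the same winner as its auction run on the complete table. The price (1) is determined by earlier observations and lies in $[b_i,1]$. Given the tables, the labels, and $G_h$, its expectation is $\pi$.*

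### Regret and Incentives

Define
$$
X=1280\,n^2L^2\Lambda\,g\,2^L,\qquad X'=6nT2^{-L}.
$$
When the estimates concentrate, $X$ bounds the expected total inaccuracy of the bonus blocks, and $X'$ bounds that of the final blocks.

**Theorem 1 (Screened elimination).** *Algorithm 1 is truthful. It pays only the selected identity, at a price between its bid and $3$, and*
$$
R_{\le n}\le2T_0+X+X'+2.
$$
*A copy deviation gains at most $(2X+2-2^{-n}T_0)_+$. A variant deviation gains at most $(2X+2X'+2-2^{-n}T_0)_+$. If $T_0=T$, neither has positive gain.*

Screening removes $X'$ from the bound for copies, so the entry rounds need only offset the gain from the bonus blocks.

**Corollary 1 (Three tunings).** *Let $\lambda=\log(2ngT)$. There are truthful mechanisms with bounded prices, never paying a selected identity less than its bid, that are respectively*

1. *copy-proof, with $R_{\le n}=O(n^2\lambda^3\sqrt{2^ngT})$;*
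2. *variant-proof, with $R_{\le n}=O(n^2\lambda^32^n\sqrt{gT})$;*
3. *$\varepsilon$-copy-proof for a given $\varepsilon>0$, with $R_{\le n}=O\big(n^3\lambda^3(\sqrt{gT}+gT/\varepsilon)\big)$.*

## 6 Lower Bounds and Matching Guarantees

The lower bounds use a single context and Bernoulli outcomes. Call a producer *neutral* if its mean and cost both equal $1/2$. Let $u_m$ be each producer's utility in the truthful market of $m$ neutral producers.

A neutral producer creates no surplus. However, it can raise its bid slightly and pose as a useful producer, and the platform must pay that bid while testing it.

**Lemma 5 (Testing leaves a rent).** *Every mechanism has $R_n\ge\sqrt T/32$. If it is $\varepsilon$-copy-proof and $R_n\le T/32$, then*
$$
u_n\ge\frac{T}{128R_n}-2\varepsilon .
$$

To deter copying, this rent must double each time a producer leaves the market. Low regret limits how large it can become. Write $\kappa=\lceil\log_2T\rceil+4$.

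**Lemma 6 (Redundant producers earn little).** *Consider an $\varepsilon$-copy-proof mechanism with bounded prices and a truthful single-context market of $m$ producers. Suppose a producer has cost at most $1/2$, and some other action has at least its surplus. Then its utility is at most $1+\kappa(R_m+\varepsilon)$.*

**Theorem 2 (Copies).** *Let a mechanism be $\varepsilon$-copy-proof.*

1. *With no restriction on prices, if $u_1\le B$ for some $B>0$, then*
$$
R_n\ge\min\Big\{\frac T{32},\ \frac{T}{128(3\varepsilon+2^{1-n}B)}\Big\}.
$$
2. *With bounded prices,*
$$
R_{\le n}=\Omega\Big(\min\Big\{T,\ \frac{T}{\varepsilon\log T},\ \sqrt{\frac{2^nT}{\log T}}\Big\}\Big),
$$
*where the middle term is omitted if $\varepsilon=0$.*

Part 1 shows that large subsidies help little. A copy-proof platform that pays a lone producer at most $B$ in expectation has linear worst-case regret once $n\ge\log_2B$.

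Variants are harder to deter. Products with equal surplus but different costs cannot be ranked without estimating their values, and the estimation noise leaves a rent of order $\sqrt T$.

**Theorem 3 (Variants).** *Every variant-proof mechanism with bounded prices satisfies*
$$
R_{\le n}=\Omega\Big(\min\Big\{T,\ \frac{2^n\sqrt T}{n^2\log T}\Big\}\Big).
$$

**Corollary 2 (Optimal rates).** *Fix $g$. Among mechanisms with bounded prices, the optimal value of $R_{\le n}$ is as follows.*

| Requirement | Optimal regret | Up to factors |
|---|---|---|
| Copy-proof | $\min\{T,\sqrt{2^nT}\}$ | $\mathrm{polylog}\,T$ |
| Variant-proof | $\min\{T,2^n\sqrt T\}$ | $\mathrm{polylog}\,T$ |
| $\varepsilon$-copy-proof | $\sqrt T+\min\{T,T/\varepsilon,\sqrt{2^nT}\}$ | $\mathrm{poly}(n,\log T)$ |

*Such a mechanism can be copy-proof with $R_{\le n}=o(T)$ if $n\le\log_2T-11\log_2\log_2T$. If $n\ge\log_2T$, every copy-proof one has $R_n\ge T/768$.*

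**Remark 1 (Costly names).** The last row also applies when each additional identity costs its owner $\varepsilon$. The upper bound is exactly truthful and individually rational, and the lower bound uses at most one additional identity. Up to the stated factors, names in a large market must cost about $\sqrt T$ for $\sqrt T$ regret to be possible.

**Remark 2 (Tolerating false names).** Suppose a mechanism permits several identities and arbitrary messages, and each producer has a dominant strategy that depends only on its cost. Playing that strategy on behalf of every registered identity gives a copy-proof mechanism with the same regret, as in the revelation principle of Yokoo, Sakurai, and Matsubara (2004). Theorem 2 therefore covers such mechanisms.

## 7 Conclusion

In this model, false names cost nothing when values are known, and learning has regret polynomial in $n$ when identities are verified. With both difficulties present and bounded prices, the optimal regret grows exponentially in the number of producers until it becomes linear. A learning platform that wants dominant strategies and many producers needs some barrier to registration, such as verification or an entry fee.

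Two questions remain open. Our upper bounds carry a factor $\sqrt g$ that the lower bounds do not match. Also, if a producer can lower the quality of its copies but not their cost, our results place the optimal regret only between the first two rows of Corollary 2.

## References

- Babaioff, M.; Kleinberg, R.; and Slivkins, A. 2015. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2).
- Babaioff, M.; Sharma, Y.; and Slivkins, A. 2014. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing* 43(1).
- Chen, Y.; Feng, S.; and Zhao, S. 2026. Contextual procurement auctions with bandit learning. arXiv:2607.05813.
- Devanur, N.; and Kakade, S. 2009. The price of truthfulness for pay-per-click auctions. *EC*.
- Even-Dar, E.; Mannor, S.; and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR* 7.
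- Friedman, E.; and Resnick, P. 2001. The social cost of cheap pseudonyms. *Journal of Economics & Management Strategy* 10(2).
- Hu, H.; and Simchi-Levi, D. 2026. Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604.
- Libecap, G.; and Johnson, R. 1979. Property rights, nineteenth-century federal timber policy, and the conservation movement. *Journal of Economic History* 39(1).
- Mazorra, B.; and Della Penna, N. 2023. The cost of Sybils, credible commitments, and false-name proof mechanisms. arXiv preprint.
- McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications* 17(4).
- Pan, M.; Mazorra, B.; Schlegel, C.; and Mamageishvili, A. 2024. On Sybil-proof mechanisms. arXiv preprint.
- Rhee, C.-H.; and Glynn, P. 2015. Unbiased estimation with square root convergence for SDE models. *Operations Research* 63(5).
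- Shin, S.; Esmaeili, S.; and Hajiaghayi, M. 2025. Replication-proof bandit mechanism design with Bayesian agents. *AAAI*.
- Shin, S.; Lee, S.; and Ok, J. 2022. Multi-armed bandit algorithm against strategic replication. *AISTATS*.
- Yokoo, M.; Sakurai, Y.; and Matsubara, S. 2004. The effect of false-name bids in combinatorial auctions: New fraud in Internet auctions. *Games and Economic Behavior* 46(1).

## Appendix: Deferred Proofs

**Proof of Lemma 1.** By accuracy, a single identity wins with every bid below $\mu-H-\eta$. This number is at most $1$, so the critical bid is at least $\mu-H-\eta$. Truthful utility is therefore at least $V-\eta$.

An identity $j$ wins with bid $b$ only if $\mu_j-b\ge H-\eta$. Hence
$$
\pi_j-k_j\le\mu_j-k_j-H+\eta\le V+\eta .
$$
At most one identity wins, and $V+\eta\ge0$. ∎

**Proof of Lemma 2.** Write $l\to j$ if $l$ is earlier than $j$ and $v_l\ge v_j-2\tau$. This implies $s_l\ge s_j-2\tau$. Whether $j$ is kept depends only on $v_j$ and on the estimates and statuses of the identities $l$ with $l\to j$. Every directed path has fewer than $n$ edges.

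(1) An identity that is not kept has an incoming edge. Following such edges backward reaches a kept identity and loses at most $2n\tau$ in score. The outside option is always eligible.

(2) Every ancestor of an identity with gap at most $2n\tau$ has gap at most $4n\tau$. The deletion therefore preserves the top score and the status of every identity with gap at most $2n\tau$. By (1), the selected action has such a gap both before and after the deletion.

(3) Suppose $i$ wins and then lowers its bid, overtaking a set $P$ of identities. The identities that remain earlier than $i$ keep their statuses. So $i$, which now faces fewer conditions, is still kept.

Each $l\in P$ has $v_l<v_i-\tau$, because $i$ was kept originally. Hence $l$ is not kept after the change.

For an identity $j$ that was already later than $i$, the condition $v_j>v_i+2\tau$ implies every condition coming from $P$, both before and after the change. By induction along the scan, its status is unchanged.

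Thus no new rival is kept, and the score of $i$ has increased. So $i$ still wins.

(4) Every member of $J$ other than the earliest fails the condition coming from the earliest. Hence $i$ is the earliest member, and it is the only one kept.

Another member $j$ imposes the condition $v_l>v_j+\tau$ on later identities $l$. This follows from the condition $v_l>v_i+2\tau$ imposed by $i$. By induction along the scan, deleting $J\setminus\{i\}$ changes no other status, so $i$ still wins. ∎

**Proof of Lemma 3.** Note that $z\ge40$. From level $\ell'$ to level $\ell'+1$, each gap changes by at most $2\cdot2^{-\ell'}$. So $\Delta_j^{\ell'}>z2^{-\ell'}$ implies $\Delta_j^{\ell'+1}>z2^{-\ell'-1}$, and the sets shrink.

In particular, an identity outside $A_q^{\ell'}$ is outside $A_q^{\ell'+1}$ and has a positive level-$\ell'$ gap. The top score at level $\ell'$ is thus attained in $A_q^{\ell'}\cup\{0\}$. By induction on $\ell'\le\ell$, the two tables have the same set $A_q^{\ell'}$, the same top score, and the same set $A_q^{\ell'+1}$. Their level-$\ell$ gaps therefore agree on $A_q^\ell\cup\{0\}$.

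For $j\notin A_q^\ell$, let $\ell'<\ell$ be the last level with $j\in A_q^{\ell'}$. In both tables its level-$\ell'$ gap exceeds $z2^{-\ell'}$. After that level, every estimate moves by at most $2\cdot2^{-\ell'}$. Both level-$\ell$ gaps therefore exceed
$$
(z-4)2^{-\ell'}\ge\tfrac34z2^{-\ell'}\ge\tfrac32z2^{-\ell}.
$$
The tables share $v_j^{\ell'}$ and the level-$\ell$ top score. Hence $|\tilde\Delta_j^\ell-\Delta_j^\ell|\le4\cdot2^{-\ell'}\le6\Delta_j^\ell/z$. ∎

**Proof of Lemma 4.** *Observability.* Let $q^*=\max\{G_1,G_2\}$. We show by induction that phase $\ell$ begins with surviving set $A_{q^*}^\ell$ and known evidence $D_{q^*}^\ell$. This holds for $\ell=0$.

By Lemma 3, the gap of an eliminated identity exceeds every bonus of the phase, so its absence changes no winner. Identity $j$ wins one of its own blocks exactly when $\Delta_j^\ell\le W2^{q^*}2^{-\ell}$. This completes the induction.

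In phase $L$, eliminated identities have gaps above $8n2^{-L}=4n\tau$, so Lemma 2(2) applies. Formula (1) uses only $D_q^\ell$ with $q\le q^*$, and by Lemma 3 these are determined by $D_{q^*}^\ell$.

*Expectation.* The sequence $\bar\pi_q$ is nonincreasing and lies in $[\pi,1]$. Gaps never exceed $2$, so $D_L^\ell$ contains all entries through level $\ell$, and $\bar\pi_L=\pi$.

Given the tables, the labels, and $G_h$, the winner and all $\bar\pi_q$ are fixed, while $\Pr(G_{h'}\ge q)=2^{-q}$. The expectation of (1) telescopes to $\pi$. Also $p\le\bar\pi_0\le1$.

*The price covers the bid.* Fix $q$, let $z=W2^{\max\{G_h,q\}}$, and let $\tilde v$ be a table in the definition of $\bar\pi_q$. Call an identity *missing* if it lies outside $A^\ell_{\max\{G_h,q\}}$. We drop the superscript $\ell$.

The winner $i$ has gap at most $z2^{-\ell}$, so it is not missing. Let $x\ge0$ be the supremum of its winning real bids, minus $b_i$. Define $\tilde x$ in the same way for $\tilde v$. We claim that
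$$
\tilde x\le(1+20n/z)\,x.\tag{2}
$$

In a bonus block, let $\beta_a\in[0,z2^{-\ell}]$ be the bonus of action $a$. Then $x=\min_{a\ne i}x_a$, where
$$
x_a=(\Delta_a-\beta_a)-(\Delta_i-\beta_i)\ge0 .
$$
If $a$ is not missing, then $\tilde x_a=x_a$. Suppose $a$ is missing. Since $i$ wins, $\Delta_i-\beta_i\le0$, and Lemma 3 gives $x_a\ge\Delta_a/3$. Hence $\tilde x_a\le x_a+6\Delta_a/z\le(1+18/z)x_a$. This proves (2) for bonus blocks.

In the final block, let $\Gamma=\min_{a\ne i}\Delta_a$. There are two cases.

- Suppose $\Gamma\le z2^{-L}$. The minimizing action is not missing. Whatever $i$ bids, and in either table, each missing identity trails this action by more than $\frac12z2^{-L}>4n\tau$. By Lemma 2(2), the missing identities can be deleted. The tables agree on the rest, so $\tilde x=x$.
- Suppose $\Gamma>z2^{-L}$. Then $i$ has gap zero in both tables. Lemma 2(1) gives $x\ge\Gamma-4n2^{-L}$ and $\tilde x\le\tilde\Gamma+4n2^{-L}$. Lemma 3 gives $\tilde\Gamma\le(1+6/z)\Gamma$. Thus $\tilde x-x\le14n\Gamma/z$. Since $z\ge40n$, we also have $x\ge0.9\,\Gamma$, and (2) follows.

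Now $\pi-b_i=\min\{x,1-b_i\}$ and $z\ge40nL2^q$. So (2) yields
$$
\bar\pi_q-\pi\le\frac{\pi-b_i}{L2^{q+1}} .
$$
Each of the at most $L$ terms subtracted in (1) is therefore at most $(\pi-b_i)/L$. Since $\bar\pi_0\ge\pi$, we obtain $p\ge b_i$. ∎

**Proof of Theorem 1.** The entry rounds ignore bids and pay prices in $[2,3]$. The block schedule depends only on the parameters and the contexts. By Lemma 4, expected utilities can be computed as if each block ran a monotone auction on the bid-independent table and paid critical bids. This proves truthfulness and the price bounds. It also shows that truthful utility is nonnegative.

*Accuracy.* Suppose $m\le n$. Let $\mathcal E$ be the event that, for all $j$, all contexts, and all $1\le\ell\le L$, the batch defining $v_j^\ell$ has average within $2^{-\ell}$ of the true mean. That batch has size $\Lambda4^\ell$, so Hoeffding's inequality gives
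$$
\Pr(\mathcal E^c)\le2ngLe^{-2\Lambda}\le1/T.
$$
On $\mathcal E$, induction gives $|v_j^\ell-\mu_j|\le2^{-\ell}$, since each projection is onto an interval containing $\mu_j$. The event $\mathcal E$ is independent of $G_1$ and $G_2$.

On $\mathcal E$, a bonus auction is $\eta$-accurate with $\eta=2W2^{G_h}2^{-\ell}$. We have $\mathbb E[2^{G_h}]=1+L/2\le2L$. The expected sum of $\eta$ over all bonus rounds is thus at most
$$
g\sum_{\ell<L}2n\cdot\Lambda4^{\ell+1}\cdot4WL2^{-\ell}\le X.
$$
By Lemma 2(1), the screening auction is $6n2^{-L}$-accurate on $\mathcal E$, and these errors sum to at most $X'$. Regret never exceeds $2$ per round, so the regret bound follows.

*Entry rounds.* It remains to consider deviations with $r\ge2$ identities against $m-1$ rivals. If $m+r-1>n$, the deviation earns zero and has no positive gain.

Otherwise let $S=\sum_{t\le T_0}(2+\mu_{c_t}-k)\ge T_0$. In the entry rounds, the truthful identity earns $\alpha_mS$, and the deviation earns at most $r\alpha_{m+r-1}S$. Moreover,
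$$
\alpha_m-r\alpha_{m+r-1}=2^{1-m}(1-r2^{1-r})+(r-1)2^{-n}\ge2^{-n}.
$$
The deviation therefore loses at least $2^{-n}T_0$ in these rounds. This settles the case $T_0=T$.

*Variants.* Couple the truthful and deviating runs so that they share $G_1$, $G_2$, the rivals' tables, and the relative order of the rivals' labels. When $\mathcal E$ holds in both runs, Lemma 1 bounds the gain in a round by $2\eta$. This fails with probability at most $2/T$, and the gain in a round is always at most $1$. The expected gain after the entry rounds is at most $2X+2X'+2$.

*Copies.* Let $i$ be the earliest copy in the scanning order. It is determined by bids and labels, independently of the tables. We may therefore extend the coupling by giving the truthful identity the tables of $i$.

On $\mathcal E$, the level-$L$ estimates of the copies are pairwise within $\tau$. By Lemma 2(4), no copy other than $i$ wins a final block. The same statement shows that any bid with which $i$ wins would also win with the other copies deleted.

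An identity's own label affects the outcome at only finitely many bids, so it does not affect the critical bid. Hence the critical bid of $i$ is at most that of the truthful identity, and the deviation gains nothing in the final blocks. Its expected gain after the entry rounds is at most $2X+2$. ∎

**Proof of Corollary 1.** For (1), take
$$
L=\max\{1,\lceil\tfrac12\log_2(T/(2^ng))\rceil\},\qquad T_0=\min\{T,2^n(2X+2)\}.
$$
For (2), take
$$
L=L^*:=\max\{1,\lceil\tfrac12\log_2(T/g)\rceil\},\qquad T_0=\min\{T,2^n\lceil2X+2X'+2\rceil\}.
$$
Theorem 1 gives the incentive claims. If the argument of the logarithm exceeds $1$, substitution gives the regret bound, because $L,\Lambda=O(\lambda)$. Otherwise the bound follows from $R_{\le n}\le2T$.

For (3), if $g\ge T$, never procure. Otherwise set $T_0=0$ and take the largest $L\le L^*$ with $2X+2\le\varepsilon$. Then $X=O(n^2\lambda^3\sqrt{gT})$. If $L=L^*$, then $X'=O(n\sqrt{gT})$. If $L<L^*$, maximality gives $\varepsilon=O(n^2\lambda^3g2^L)$, so $X'=O(n^3\lambda^3gT/\varepsilon)$. If no $L$ qualifies, then $\varepsilon=O(n^2\lambda g)$, and never procuring meets the bound. ∎

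**Proof of Lemma 5.** The first claim is immediate if $R_n>T/32$. Otherwise take any positive $\rho\in[R_n,T/32]$ and put $\delta=4\rho/T\le1/8$.

Consider $n-1$ neutral producers and one producer with cost and bid $1/2+\delta$. Let its mean be $1/2$ in instance $P$ and $1/2+2\delta$ in instance $Q$. Let $N_P$ and $N_Q$ be its expected numbers of selections.

The two regrets are $\delta N_P$ and $\delta(T-N_Q)$. Hence $N_P\le T/4$ and $N_Q\ge3T/4$, and the two laws of the transcript have total variation distance at least $1/2$. Pinsker's inequality and the chain rule give
$$
\tfrac12\le\mathrm{KL}(P\|Q)=-\tfrac12N_P\ln(1-16\delta^2)\le16\delta^2N_P .
$$
Thus $1/(32\delta^2)\le N_P\le T/4$, which implies $\rho\ge\sqrt T/32$. This holds for every admissible $\rho$. So $R_n\ge\sqrt T/32$, and we may take $\rho=R_n$.

In $P$, the distinguished producer has utility at least $-\varepsilon$, because it could withdraw. A neutral producer who bids $1/2+\delta$ generates the same law of the transcript at a cost lower by $\delta$ per selection. It earns at least $\delta N_P-\varepsilon$. Therefore
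$$
u_n\ge\frac1{32\delta}-2\varepsilon=\frac{T}{128R_n}-2\varepsilon .\qquad∎
$$

**Proof of Lemma 6.** Let $k$ be the producer's cost. Let $U(x)$ and $N(x)$ be its utility and expected number of selections when its cost and bid are both changed to $k+x$. Each selection then causes regret at least $x$, so $xN(x)\le R_m$.

For $x'>x$, the type with cost $k+x'$ can bid $k+x$. Hence
$$
U(x)\le U(x')+(x'-x)N(x)+\varepsilon .
$$
Let $d=\lceil\log_2T\rceil$ and $x_j=(1-k)2^{-j}$. Apply this inequality along $0,x_d,x_{d-1},\dots,x_0$. The first step contributes at most $x_dT+\varepsilon\le1+\varepsilon$. Each of the other $d$ steps contributes at most $x_jN(x_j)+\varepsilon\le R_m+\varepsilon$.

At $x_0\ge1/2$ the cost is $1$, so bounded prices give $U(x_0)\le2N(x_0)\le4R_m$. Adding these bounds proves the lemma. ∎

**Proof of Theorem 2.** One of $m$ neutral producers can register twice with bid $1/2$ and earn $2u_{m+1}$. Thus $2u_{m+1}\le u_m+\varepsilon$, and by induction
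$$
u_n\le\varepsilon+2^{1-n}u_1 .
$$
If $R_n\le T/32$, Lemma 5 now gives $T/(128R_n)\le3\varepsilon+2^{1-n}B$. This proves (1).

For (2), write $R=R_{\le n}$ and assume $R\le T/32$. A lone neutral producer ties with the outside option, so Lemma 6 allows $B=1+\kappa(R+\varepsilon)$. Then
$$
\frac T{128}\le R+2\kappa\varepsilon R+2^{1-n}\kappa R^2 .
$$
One of the three terms on the right is at least $T/384$, which proves (2). ∎

**Proof of Theorem 3.** Lemma 5 covers $n=1$. Let $n\ge2$, and assume $R:=R_{\le n}\le T/16$.

Draw each producer's cost $k$ independently and uniformly from $[1/4,1/2]$, and give it mean $k+1/8$. Let $\bar u_m$ be a producer's expected utility in this random truthful market of size $m$.

All these products have surplus $1/8$. A producer may therefore register its own product together with a freshly drawn one, each bidding its cost. Variant-proofness gives $\bar u_m\ge2\bar u_{m+1}$. Lemma 6 gives $\bar u_2\le1+\kappa R$.

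Let $F(\mu,b)$ be the expected number of selections of an identity with mean $\mu$ and bid $b$ against $n-1$ random producers. Each idle round causes regret $1/8$, so at most $T/2$ rounds are idle in expectation. By symmetry,
$$
\mathbb E_k\,F(k+\tfrac18,k)\ge\frac T{2n}.
$$

Put $\delta=1/(24n\sqrt T)$ and make two changes.

- Replace $k$ by $k+\delta$ in both arguments. This changes the law of $k$ by $4\delta$ in total variation.
- Lower the mean from $k+\delta+1/8$ to $k+1/8$. The KL divergence is at most $8\delta^2$ per round. By Pinsker's inequality, the law of the transcript changes by at most $2\delta\sqrt T$.

It follows that
$$
\mathbb E_k\,F(k+\tfrac18,k+\delta)\ge\frac T{2n}-6\delta T^{3/2}=\frac T{4n}.
$$

A producer with mean $k+1/8$ and cost $k+\delta$ has nonnegative truthful utility. The producer with the same mean and cost $k$ can imitate it and earn $\delta$ more per selection. Thus $\bar u_n\ge\delta T/(4n)=\sqrt T/(96n^2)$, and
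$$
1+\kappa R\ge\bar u_2\ge2^{n-2}\bar u_n\ge\frac{2^n\sqrt T}{384\,n^2}.
$$
Lemma 5 gives $R\ge1/32$, so the left side is at most $(\kappa+32)R$. ∎

**Proof of Corollary 2.** The upper bounds follow from Corollary 1 and the trivial bound $2T$. The lower bounds follow from Theorems 2 and 3 and the first claim of Lemma 5.

If $n<\log_2T$, powers of $n$ are polylogarithmic in $T$. If $n\ge\log_2T$, apply Theorem 2(1) with $\varepsilon=0$ and $B=3T$. This gives $R_n\ge T/768$, so the first two rows are then of order $T$.

Finally, if $2^n\le T/(\log_2T)^{11}$, Corollary 1(1) gives regret $O(T/\sqrt{\log T})$. ∎
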